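# HOW MUCH ADAPTIVITY REMOVES THE CURSE OF DIMENSIONALITY FROM GAUSSIAN EXPONENTIAL TILTING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exponential tilting can have a relative error that is exponential in the dimension, even when the rare event is a Gaussian box. We study schemes that generate a Gaussian input in $K$ stages, on a deterministic time grid, and choose a new tilt or mixture of tilts at each stage. For every Borel event of probability at least $e^{-\lambda}$, $\lambda\ge1$, we show that $O(\lambda(\lambda+\log(2+S)))$ stages give relative error at most one. Here $S$ measures the Gaussian boundary of the event, and the dimension does not otherwise appear. For convex events in $\mathbb R^d$ and $\lambda$ above an absolute constant, the worst-case number of stages is $\Theta(\lambda(\lambda+\log d))$. For each convex event, one explicit quantity determines the logarithm of the best one-stage relative second moment within a factor of two. The results count stages and do not bound the cost of computing the tilts.

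## 1 INTRODUCTION

Importance sampling (IS) for light-tailed rare events is usually built from exponential tilts. In fixed dimension, a tilt toward the most likely point of the event, or a mixture over several such points, is asymptotically optimal under well-understood conditions (Sadowsky and Bucklew 1990; Dieker and Mandjes 2005). The same construction is now applied to machine learning predictors (Bai et al. 2022), whose inputs have many coordinates.

Bai, Dieker, and Lam (2023) showed that the fixed-dimensional theory can mislead in this setting. For a Gaussian box in $\mathbb R^d$ with rarity parameter $\gamma$, the standard tilt has a relative second moment of order $\gamma^{d/2}$. They asked how far this phenomenon extends beyond boxes, whether strong efficiency can survive in high dimensions, and whether an estimator can control dimension and rarity together.

A natural remedy is to revise the tilt while the sample is being generated. State-dependent schemes of this kind can be highly efficient when $d$ is fixed (Dupuis and Wang 2004; Blanchet, Leder, and Glynn 2009; Vanden-Eijnden and Weare 2012). However, errors in the control can be amplified exponentially in $d$ (Hartmann and Richter 2024). Other work improves the proposal by using the structure of boxes (Botev 2017) or the geometry near a most likely point (Wang, Katsevich, and Tong 2026).

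In this paper we determine, for Gaussian inputs, how many revisions of the tilt are needed in the worst case. Let the event have probability $p\ge e^{-\lambda}$, where $\lambda\ge1$, and let the revision times be deterministic.

- **General events** (Theorem 1 and Corollary 1). Relative error at most one is attained with $O(\lambda(\lambda+\log(2+S)))$ stages, where $S$ is the boundary size defined in Section 2.2. For a ReLU network with $n$ hidden layers of width $w$, this is $O(\lambda(\lambda+n\log(2w)))$ in every input dimension. The theorem also upgrades any one-stage mixture with a finite third moment, and the logarithm of its relative third moment then replaces $\lambda$.
- **Each convex event** (Theorem 2). Let $m$ be the conditional mean of the standardized input, and set $D=\log(1/p)-|m|^2/2$. The best one-stage mixture has relative second moment between $e^D$ and $e^{2D}$. Relative error one requires at least $D$ stages, and $O(1+D(D+\log 2d))$ stages suffice.
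- **Optimality** (Theorem 3 and Corollary 2). For $\lambda$ above an absolute constant, some convex polyhedra in $\mathbb R^d$ require order $\lambda(\lambda+\log d)$ stages, even if arbitrary mixtures are allowed at each stage.

The tilts we use are conditional means. We bound how often they must be revised, and not the work needed to evaluate them.

Our scheme freezes the drift of Föllmer (1985) on a geometric grid. This idea is established in diffusion sampling (Tzen and Raginsky 2019; Benton et al. 2024; Conforti, Durmus, and Gentiloni Silveri 2025) and has a counterpart in discrete hedging (Geiss 2002). The cited sampling bounds depend on the dimension and concern relative entropy. Relative entropy governs the typical error of IS (Chatterjee and Diaconis 2018) but does not bound its variance. Our contributions are variance bounds without polynomial dependence on the dimension, and lower bounds against all mixtures of tilts. The proofs also use defensive mixtures (Hesterberg 1995), a convexity property due to Chen (2023), the optimality condition for mixtures of Lindsay (1983), and polytopes of the type introduced by Nazarov (2003).

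Section 2 defines the schemes and collects known tools. Section 3 states and proves the results, and Section 4 discusses their scope.

## 2 BACKGROUND

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Frobenius norm and $\bar\Phi$ for the standard normal tail.

### 2.1 Exponential Tilting in Stages

After standardization, the input is $X=B_1$, where $B$ is a standard Brownian motion in $\mathbb R^d$ under $P$. For a Borel set $A$ with $p=P(X\in A)>0$, let
$$\nu=P(\,\cdot\mid X\in A),\qquad m=E_\nu X.$$
The letter $\lambda$ denotes any number with $\lambda\ge1$ and $p\ge e^{-\lambda}$.

**Definition 1** A *$K$-stage scheme* consists of deterministic times $0=t_0<\dots<t_K=1$ and a law $Q$ for $(B_{t_0},\dots,B_{t_K})$ of the following form. Put $\Delta_j=t_{j+1}-t_j$. Given the values up to $t_j$, the next increment has law
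$$\int N(\Delta_jv,\Delta_jI_d)\,\pi_j(\mathrm dv),$$
where the probability measure $\pi_j$ may depend on those values.

Both the times and the mixtures may depend on $A$. The estimator $Z=\mathbb I(X\in A)\,\mathrm dP/\mathrm dQ$ is unbiased, and its relative second moment is
$$R(Q)=E_Q(Z^2)/p^2=E_\nu(\mathrm d\nu/\mathrm dQ).$$
Its relative error is $\sqrt{R(Q)-1}$. Let $R_K(A)$ be the infimum of $R(Q)$ over $K$-stage schemes, which is nonincreasing in $K$, and define
$$K^*(A)=\min\{K:R_K(A)\le2\}.$$
The case $K=1$ covers all classical mixtures of exponential tilts.

We will construct proposals on a larger space that contains the whole path and some latent variables. Their drift is constant on each stage, and depends only on the latent variables and the earlier grid values. The law of the grid values is then a scheme as in Definition 1. By Jensen's inequality, passing to this marginal cannot increase the second moment.

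### 2.2 Boundary Size

Let $X,X''$ be independent standard Gaussian vectors and put $X'=X\cos\theta+X''\sin\theta$. The *boundary size* $S=S(A)$ is the least constant such that
$$P(v+X\in A,\ v+X'\notin A)\le S\theta\qquad\text{for all }v\in\mathbb R^d,\ 0<\theta\le\pi/2.$$
By Ledoux (1994), $S$ is at most the largest Gaussian surface area of a translate of $A$. Hence $S\le4d^{1/4}$ for convex sets (Ball 1993). For an intersection of $n\ge2$ halfspaces, $S\le C\sqrt{\log n}$ by a bound of Nazarov presented in Klivans, O'Donnell, and Servedio (2008).

Suppose next that $A$ is a superlevel set of a scalar ReLU network with $n$ hidden layers of width at most $w$. The rotation argument of Kane (2011) gives
$$S\le(2w+1)^n.\tag{1}$$
Indeed, along the curve $s\mapsto v+X\cos s+X''\sin s$, each preactivation is piecewise of the form $a_0+a_1\cos s+a_2\sin s$. Such a function vanishes identically or has at most two zeros. The curve therefore splits into at most $3(2w+1)^n$ arcs on whose interiors membership in $A$ is constant. The points at $s$ and $s+\theta$ have the law of $(v+X,v+X')$, so averaging over $s$ proves (1).

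### 2.3 The Zero-Variance Drift

Let $B$ be a Brownian motion with constant drift $v$ on $[0,T]$. Let $f\ge0$ satisfy $Ef(B_T)=1$ and $E(f\log f)(B_T)<\infty$, and let $\mu$ be the measure with density $f(B_T)$. Put
$$h_t(y)=E[f(B_T)\mid B_t=y],\qquad u_t=\nabla\log h_t(B_t).$$
We often write $h_t$ for $h_t(B_t)$.

The following facts are standard (Föllmer 1985; Lehec 2013). Under $\mu$, the process $W_t=B_t-vt-\int_0^tu_s\,\mathrm ds$ is a Brownian motion, and $(u_t)_{t<T}$ is a square-integrable martingale. Moreover, for $t\le t'\le T$,
$$\log h_t=\int_0^t\langle u,\mathrm d W\rangle+\frac12\int_0^t|u|^2,\qquad E_\mu\Big[\log\frac{h_{t'}}{h_t}\Big|\mathcal F_t\Big]=\frac12E_\mu\Big[\int_t^{t'}|u|^2\Big|\mathcal F_t\Big].\tag{2}$$
Since $|u|^2$ is a submartingale, (2) gives
$$(T-t)|u_t|^2\le2E_\mu[\log(h_T/h_t)\mid\mathcal F_t],\qquad E_\mu\log h_t\le\frac tT\,E_\mu\log h_T.\tag{3}$$

Suppose a proposal uses the drift $v+u_t-e_t$. By Girsanov's theorem, the density of $\mu$ with respect to it is $\exp(N+\langle N\rangle/2)$, where $N=\int\langle e,\mathrm dW\rangle$. For any continuous local martingale $N$ started at zero, $\exp(2N-2\langle N\rangle)$ is a supermartingale. The Cauchy–Schwarz inequality therefore yields
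$$E\exp(N+\langle N\rangle/2)\le\big(E\exp(3\langle N\rangle)\big)^{1/2}.\tag{4}$$

For log-concave $f$ we need two more known facts, and we include their short proofs. The first is a computation from stochastic localization; see Eldan, Lehec, and Shenfeld (2020). The second follows from Chen (2023).

**Lemma 1** Suppose $f$ is log-concave, and let $H_t=-\nabla^2\log h_t(B_t)$.

(a) We have $0\preceq H_t\preceq I_d/(T-t)$ and $\mathrm du_t=-H_t\,\mathrm dW_t$. The function $\mathcal I(t)=E_\mu|u_t|^2$ is nondecreasing and convex, with $\mathcal I'(t)=E_\mu\|H_t\|^2$.

(b) For $q\ge1$, we have $\log Ef^q\le q(q-1)E(f\log f)$, where $f=f(B_T)$.

*Proof.* (a) The function $h_t$ is log-concave by Prékopa's theorem. Also,
$$\nabla^2\log h_t=\frac{\mathrm{Cov}_\mu(B_T\mid B_t)}{(T-t)^2}-\frac{I_d}{T-t}.\tag{5}$$
This gives the bounds on $H_t$. Differentiate the backward equation for $\log h_t$ once and twice, and apply Itô's formula. We find that $\mathrm du=-H\,\mathrm dW$ and that $H_t-\int_0^tH_s^2\,\mathrm ds$ is a local martingale. Thus $\|H_t\|^2$ has drift at least $2\,\mathrm{tr}H_t^3\ge0$. It is bounded on compact subsets of $[0,T)$, so its mean is nondecreasing.

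(b) By scaling and translation, take $T=1$ and $v=0$. For a Lipschitz concave function $F$, the formula of Boué and Dupuis (1998) reads
$$\frac1q\log Ee^{qF(B_1)}=\sup_aE\Big[F\Big(B_1+\int_0^1a_t\,\mathrm dt\Big)-\frac1{2q}\int_0^1|a_t|^2\mathrm dt\Big],$$
with the supremum over adapted square-integrable $a$. The expectation on the right is jointly concave in $(a,q)$, so the left side is concave in $q>0$. Approximating $\log f$ from above shows that $q^{-1}\log Ef^q$ is concave. At $q=1$ it has value zero and derivative $E(f\log f)$. □

## 3 MULTI-STAGE TILTING IN HIGH DIMENSIONS

### 3.1 General Events

We start from an arbitrary one-stage mixture $\pi$. Under $P_\pi$, draw $V\sim\pi$ and let $B$ be a Brownian motion with drift $V$. Set $\mathcal F_t=\sigma(V,B_s:s\le t)$. The normalized output of this estimator is
$$L=\frac{\mathbb I(X\in A)}{p}e^{-\Psi(X)},\qquad\Psi(x)=\log\int e^{\langle v,x\rangle-|v|^2/2}\pi(\mathrm dv).$$
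We have $E_\pi L=1$, and $B$ has law $\nu$ under $L\,\mathrm dP_\pi$. Let $M=E_\pi L^3$. Crude Monte Carlo corresponds to $\pi=\delta_0$ and $M=p^{-2}$.

For $\tau\in(0,1)$, define
$$T=1-\tau,\qquad g=\big(E_\pi[L^2\mid\mathcal F_T]\big)^{1/2}.$$
Then $E_\pi g\ge1$. We call $\tau$ an *$\varepsilon$-resolution* if $E_\pi g\le1+\varepsilon$. Informally, the last $\tau$ units of time then contribute little to the variance.

**Lemma 2** Suppose $M$ and $S$ are finite, $\pi$ is supported on $\{|v|\le b\}$, and $0<\varepsilon\le1/2$. Then
$$\tau=\Big(\frac{\varepsilon^6}{2M^2(1+S+b)}\Big)^2$$
is an $\varepsilon$-resolution.

*Proof.* Let $(X',L')$ be a conditionally independent copy of $(X,L)$ given $\mathcal F_T$. Since $g\le E_\pi[L\mid\mathcal F_T]+\mathrm{Var}(L\mid\mathcal F_T)^{1/2}$, we have
$$E_\pi g-1\le\big(E_\pi(L-L')_+^2\big)^{1/2}.$$
Also $(L-L')_+\le L\xi$, where
$$\xi=\min\{1,\ \mathbb I(X\in A,X'\notin A)+|\Psi(X)-\Psi(X')|\}.$$
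Given $V$, the vectors $X-V$ and $X'-V$ are standard Gaussian with correlation $1-\tau$, and $\arccos(1-\tau)\le2\sqrt\tau$. The function $\Psi$ is $b$-Lipschitz. The definition of $S$ and the Gaussian Poincaré inequality therefore give $E_\pi\xi\le2(S+b)\sqrt\tau$. By Hölder's inequality,
$$E_\pi g-1\le M^{1/3}(E_\pi\xi^6)^{1/6}\le M^{1/3}\big(2(S+b)\sqrt\tau\big)^{1/6}\le\varepsilon.\qquad\square$$

The next theorem trades the cost of a one-stage estimator for a logarithmic number of stages. It assumes nothing about the shape of the event.

**Theorem 1** Let $A$ be a Borel set with $p>0$, and let $\pi$ be a mixture with $M<\infty$. Let $0<\varepsilon\le1/2$, let $\tau$ be an $\varepsilon$-resolution, and put $\Lambda=\log(M/\varepsilon)$. Then there is a $K$-stage scheme $Q$ with
$$R(Q)\le1+11\varepsilon,\qquad K\le C\,\frac\Lambda\varepsilon\log\frac{\Lambda}{\varepsilon\tau}.$$

*Proof.* **The scheme.** Put
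$$\beta=4\log M+12\log(1/\varepsilon),\qquad\eta=\frac{\varepsilon}{30\beta}.$$
Define $t_j$ by $T-t_j=T(1+\eta)^{-j}$ for $j\le J$, where $J$ is the first index with $T-t_J\le\eta\tau$. Then $\Delta_j=\eta(T-t_{j+1})$ for $j<J$. The final stage is $[t_J,1]$, so $K=J+1$ satisfies the stated bound.

Let $G_t=E_\pi[g\mid\mathcal F_t]$, and let $\mu$ have density $g/E_\pi g$ with respect to $P_\pi$ on $\mathcal F_T$. Conditionally on $V$, Section 2.3 applies with $h_t=G_t/G_0$ and defines a drift $u_t$.

Under $Q^*$, draw $V$ from its law under $\mu$. Use the drift $V+u_{t_j}$ on stage $j<J$, and the drift $V$ on the final stage. Our proposal is $(1-\varepsilon)Q^*+\varepsilon P_\pi$.

For the analysis, define
$$\kappa_t=\frac{E_\pi[L^3\mid\mathcal F_t]}{G_t^3},\qquad\sigma=\inf\{t:\kappa_t>e^\beta\},\qquad\Gamma=\{\kappa_t\le e^\beta\text{ for all }t\le t_J\}.$$
The density of the proposal is at least that of each weighted component. Hence
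$$R(Q)\le\frac1{1-\varepsilon}E_\pi\Big[L^2\frac{\mathrm dP_\pi}{\mathrm dQ^*};\Gamma\Big]+\frac1\varepsilon E_\pi[L^2;\Gamma^c].\tag{6}$$

**Paths outside $\Gamma$.** Under $\mu$, the processes $1/G_t$ and $\kappa_tG_t^2$ are nonnegative martingales with means at most $1$ and $M$, respectively. Set $a=\varepsilon^4/M$. On $\Gamma^c$, either $G_t<a$ or $\kappa_tG_t^2>e^\beta a^2$ at some time. Doob's inequality gives
$$\mu(\Gamma^c)\le a+\frac{M}{e^\beta a^2}=\frac{2\varepsilon^4}M.$$
We have $E_\pi g^3\le M$ and $E_\pi g\le3/2$. Therefore
$$E_\pi[L^2;\Gamma^c]=E_\pi[g^2;\Gamma^c]\le\big(E_\pi g^3\cdot E_\pi[g;\Gamma^c]\big)^{1/2}\le2\varepsilon^2.\tag{7}$$

**The final stage.** In this paragraph, $\hat E$ denotes $E_\pi[\,\cdot\mid\mathcal F_{t_J}]$. Consider the probability densities $F=L^2/\hat EL^2$ and $\bar F=g^2/\hat EL^2$. Note that $\bar F$ is the conditional expectation of $F$ given $\mathcal F_T$.

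Apply the second inequality in (3) to $F$ on the interval $[t_J,1]$, and then use Jensen's inequality. Since $\hat EL^2\ge G_{t_J}^2$, we obtain
$$\hat E(\bar F\log\bar F)\le\eta\,\hat E(F\log F)\le2\eta\log\hat EF^{3/2}\le2\eta\log\kappa_{t_J}.$$
Jensen's inequality also gives $\hat E\bar F^{1/2}\ge\exp(-\hat E(\bar F\log\bar F)/2)$. Thus $\hat EL^2\le e^{2\eta\beta}G_{t_J}^2$ on $\Gamma$. The density $\mathrm dP_\pi/\mathrm dQ^*$ is $\mathcal F_{t_J}$-measurable, so
$$E_\pi\Big[L^2\frac{\mathrm dP_\pi}{\mathrm dQ^*};\Gamma\Big]\le e^{\varepsilon/15}(1+\varepsilon)^2E_\mu\Big[\frac{\mathrm d\mu}{\mathrm dQ^*}\Big|_{\mathcal F_{t_J}};\Gamma\Big].\tag{8}$$

**The error from freezing the drift.** For $t\in[t_j,t_{j+1})$ with $j<J$, put $e_t=(u_t-u_{t_j})\mathbb I(t<\sigma)$. By (4), the last expectation in (8) is at most
$$\Big(E_\mu\exp\Big(3\int_0^{t_J}|e|^2\Big)\Big)^{1/2}.$$
We show that the expected remaining error is uniformly small.

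Fix $t\in[t_j,t_{j+1})$ and work on $\{t<\sigma\}$. The function $\phi(s)=E_\mu[|u_s|^2\mid\mathcal F_t]$ is nondecreasing. By (2) and Jensen's inequality,
$$\int_t^T\phi(s)\,\mathrm ds=2E_\mu[\log(g/G_t)\mid\mathcal F_t]\le\log\frac{E_\pi[g^3\mid\mathcal F_t]}{G_t^3}\le\beta.$$
In particular $(T-t)|u_t|^2\le\beta$, and the same bound holds at $t_j$. Martingale increments are orthogonal, so
$$
\begin{aligned}
E_\mu\Big[\int_t^{t_J}|e|^2\Big|\mathcal F_t\Big]
&\le\Delta_j|u_t-u_{t_j}|^2+\sum_{i=j}^{J-1}\Delta_i\big(\phi(t_{i+1})-\phi(t_i\vee t)\big)\\
&\le4\eta\beta+\eta\int_t^T(T-s)\,\mathrm d\phi(s)\ \le\ 5\eta\beta=\varepsilon/6.
\end{aligned}
$$
On $\{t\ge\sigma\}$ the left side is zero.

We now use Khasminskii's argument. Write $(\int|e|^2)^k$ as $k!$ times an integral over ordered times, and condition backward. This gives $E_\mu(\int_0^{t_J}|e|^2)^k\le k!\,(\varepsilon/6)^k$. Summing the exponential series,
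$$E_\mu\exp\Big(3\int_0^{t_J}|e|^2\Big)\le(1-\varepsilon/2)^{-1}.$$
Together with (6), (7) and (8), this yields
$$R(Q)\le\frac{e^{\varepsilon/15}(1+\varepsilon)^2}{(1-\varepsilon)\sqrt{1-\varepsilon/2}}+2\varepsilon\le1+11\varepsilon.\qquad\square$$

Taking $\varepsilon=1/11$ and applying Lemma 2 gives the following bounds.

**Corollary 1** If $\pi$ is supported on $\{|v|\le b\}$, then
$$K^*(A)\le C\log(2M)\log\big(M(2+S+b)\big).$$
In particular, every Borel event satisfies
$$K^*(A)\le C\lambda\big(\lambda+\log(2+S)\big).$$
For the ReLU events in (1), $K^*(A)\le C\lambda(\lambda+n\log(2w))$ in every dimension.

### 3.2 Convex Events

Let $A$ be closed and convex with $0<p<1$. Apply Section 2.3 with $T=1$, $v=0$ and $f=\mathbb I_A/p$, so that $\mu=\nu$ and $u_0=m$. Write $\mathcal I_A$ for the resulting function $\mathcal I$. By (2),
$$D:=\log\frac1p-\frac{|m|^2}2=\frac12\int_0^1\big(\mathcal I_A(t)-\mathcal I_A(0)\big)\mathrm dt.\tag{9}$$
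This is the relative entropy of the conditional law of $X$ with respect to $N(m,I_d)$.

Our first lemma gives a lower bound that no choice of mixtures can avoid.

**Lemma 3** Every $K$-stage scheme for a convex event satisfies
$$\log R(Q)\ge\frac12\sum_{j=0}^{K-1}\int_{t_j}^{t_{j+1}}\big(\mathcal I_A(t)-\mathcal I_A(t_j)\big)\mathrm dt.$$

*Proof.* Jensen's inequality gives $\log R(Q)\ge\mathrm{KL}(\nu\|Q)$. By the chain rule, this is the sum of the expected conditional relative entropies of the increments.

Fix a stage and its past, and write $\Delta=\Delta_j$ and $u=u_{t_j}$. Let $\nu_j$ and $Q_j$ be the conditional laws of the increment $Y$. The law $\nu_j$ has mean $\Delta u$ and a log-concave density with respect to $N(0,\Delta I_d)$. By Brascamp and Lieb (1976), each of its exponential tilts has covariance at most $\Delta I_d$. Hence
$$E_{\nu_j}e^{\langle\theta,Y-\Delta u\rangle}\le e^{\Delta|\theta|^2/2}\qquad\text{for all }\theta\in\mathbb R^d.$$
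With $\mathcal N=N(\Delta u,\Delta I_d)$, it follows that
$$E_{\nu_j}\frac{\mathrm dQ_j}{\mathrm d\mathcal N}=\int E_{\nu_j}e^{\langle v-u,Y-\Delta u\rangle-\Delta|v-u|^2/2}\,\pi_j(\mathrm dv)\le1.$$
Another application of Jensen's inequality gives
$$\mathrm{KL}(\nu_j\|Q_j)\ge\mathrm{KL}(\nu_j\|\mathcal N)=\mathrm{KL}\big(\nu_j\|N(0,\Delta I_d)\big)-\Delta|u|^2/2.$$
Take expectations and use (2). □

For upper bounds we use the single tilt $\pi=\delta_m$. The corresponding $L$ is log-concave, and $E_\pi(L\log L)=D$. Lemma 1(b) gives
$$E_\pi L^2\le e^{2D},\qquad M\le e^{6D}.\tag{10}$$

**Lemma 4** Let $\pi=\delta_m$ and $0<\varepsilon\le1/2$. There is an $\varepsilon$-resolution $\tau$ with $\log(d/(\varepsilon\tau))\le C\ell$, where $\ell$ may be chosen as follows.

(i) For every convex $A$, one may take $\ell=D+\log(2d/\varepsilon)$.

(ii) If $A$ contains a ball with center $z$ and radius $\rho\le1$, one may take $\ell=\log\big((2d+|z|+\lambda)/(\rho\varepsilon)\big)$.

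*Proof.* (i) We first bound $|m|$. Assume $m\ne0$. On $A$ we have $L=e^{D-\xi}$, where $\xi=\langle m,X-m\rangle$ has law $N(0,|m|^2)$ under $P_\pi$. Put $R=E_\pi L^2$. Then
$$1=E_\pi L\le E_\pi[L;L>2R]+E_\pi[e^{D-\xi};e^{D-\xi}\le2R]\le\frac12+\frac{2R}{\sqrt{2\pi}\,|m|}.$$
Thus $|m|\le2e^{2D}$. Now apply Lemma 2 with (10), $b=|m|$ and $S\le4d^{1/4}$.

(ii) Completing the square shows that, on $\{B_T=y\}$,
$$g^2=p^{-2}e^{|m|^2-2\langle m,y\rangle}\,P\big(y-\tau m+\sqrt\tau X\in A\big).\tag{11}$$
By convexity, the last probability is at most $\exp(-\mathrm{dist}(y-\tau m,A)^2/(2\tau))$.

Let $\zeta\ge0$ be independent of $X$, with $P(\zeta>s)=e^{-s^2/4}$. Integrate the square root of (11) against $N(Tm,TI_d)$. The density of $N(0,TI_d)$ is at most $T^{-d/2}$ times the standard density, so
$$E_\pi g\le p^{-1}T^{-d/2}e^{\tau|m|^2/2}\,P\big(\mathrm{dist}(X,A)\le\zeta\sqrt\tau+\tau|m|\big).$$
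The $\delta$-neighborhood of $A$ lies in $z+(1+s)(A-z)$, where $s=\delta/\rho$. Since $|x+s(x-z)|^2\ge|x|^2-s|z|^2/2$, a change of variables bounds the probability of this set by $p\,e^{s(d+|z|^2)}$. Therefore $E_\pi g\le1+\varepsilon$ when
$$\sqrt\tau=\frac{c\,\varepsilon\rho}{d+|z|^2+|m|}.$$
Finally, $|m|^2\le2\lambda$ by (9). □

**Theorem 2** Let $A\subset\mathbb R^d$ be closed and convex with $0<p<1$.

(a) The best one-stage mixture satisfies $D\le\log R_1(A)\le2D$. The single tilt to $m$ satisfies the upper bound.

(b) For every $K\ge1$ and $0<\varepsilon\le1/2$, and either choice of $\ell$ in Lemma 4,
$$\frac DK\le\log R_K(A)\le C\,\frac{D\ell}K+\varepsilon.$$
The upper bound is achieved without mixtures.

*Proof.* **Lower bounds.** By Lemma 1(a), the function $\mathcal I_A(t)-\mathcal I_A(0)$ is a nonnegative mixture of the ramps $(t-a)_+$, $0\le a<1$. The grid divides $[a,1]$ into at most $K$ intervals, with lengths $\delta_i$. For one ramp, the integral exceeds the left Riemann sum by
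$$\frac12\sum_i\delta_i^2\ge\frac{(1-a)^2}{2K}=\frac1K\int_0^1(t-a)_+\mathrm dt.$$
Lemma 3 and (9) give $\log R_K\ge D/K$. Together with (10), this also proves (a).

**The scheme for the upper bound.** Take $\tau$ from Lemma 4 and set
$$\eta=\frac4K\log\frac d{\varepsilon\tau}.$$
If $\eta>1/384$, then $K\le C\ell$ and part (a) suffices.

Otherwise, let $J=K-2$ and $T-t_j=T(1+\eta)^{-j}$ for $j\le J$. Then $r:=T-t_J\le\varepsilon\tau/d$. The last two stages are $[t_J,T]$ and $[T,1]$.

Define $\mu$ and $u$ from $f=g/E_\pi g$, as in Theorem 1. Use the drift $m+u_{t_j}$ on every stage before $T$, and the drift $m$ on $[T,1]$. Conditioning on $\mathcal F_T$ gives
$$R(Q)\le(E_\pi g)^2\,E_\mu\Big[\frac{\mathrm d\mu}{\mathrm dQ}\Big|_{\mathcal F_T}\Big].\tag{12}$$
By (11) and (5), $g$ is log-concave in $y$, with $-\nabla^2\log g\preceq I_d/(2\tau)$.

Consider the stage $[t_J,T]$. The Gaussian logarithmic Sobolev inequality and the Brascamp–Lieb inequality bound its conditional relative entropy by
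$$\frac r2E_\mu\big[|\nabla\log g(B_T)-u_{t_J}|^2\mid\mathcal F_{t_J}\big]\le\frac{r^2d}{8\tau^2}\le\frac\varepsilon2.$$
By Lemma 1(b), this stage contributes a factor of at most $e^\varepsilon$ to (12).

**The earlier stages.** Put $e_t=u_t-u_{t_j}$ on stage $j<J$, and define
$$\mathcal E=\int_0^{t_J}|e|^2,\qquad\mathcal U=\int_0^T|u|^2.$$
By (2),
$$e^{\mathcal U/8}=f^{1/2}\exp\Big(-\frac12\int_0^T\langle u,\mathrm dW\rangle-\frac{\mathcal U}8\Big).$$
The last factor has mean at most one. Also $E_\mu f\le E_\pi L^2\le e^{2D}$. The Cauchy–Schwarz inequality gives
$$E_\mu e^{\mathcal U/16}\le(E_\mu f)^{1/4}\le e^{D/2}.\tag{13}$$

Apply Itô's formula to $(T-t)|u_t|^2$ on $[0,T]$, and to $(t_{j+1}-t)|e_t|^2$ on each stage $j<J$. The terminal values vanish, so
$$
\begin{aligned}
\int_0^T(T-t)\|H\|^2\mathrm dt&\le\mathcal U+2\int_0^T(T-t)\langle u,H\,\mathrm dW\rangle,\\
\mathcal E&=\sum_{j<J}\int_{t_j}^{t_{j+1}}(t_{j+1}-t)\big(\|H\|^2\mathrm dt-2\langle e,H\,\mathrm dW\rangle\big).
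\end{aligned}
$$
We have $t_{j+1}-t\le\eta(T-t)$ and $0\preceq(T-t)H\preceq I_d$. Hence $\mathcal E/\eta\le\mathcal U+N$, where $N$ is the terminal value of a local martingale with $\langle N\rangle\le8(\mathcal U+\mathcal E)$. With $\theta=1/64$, this implies
$$\frac{\theta\mathcal E}{2\eta}\le\theta N-\theta^2\langle N\rangle+\frac{\mathcal U}{32}.$$
By Cauchy–Schwarz and (13), $E_\mu\exp(\mathcal E/(128\eta))\le e^{D/4}$. Since $384\eta\le1$, Jensen's inequality gives $E_\mu e^{3\mathcal E}\le e^{96\eta D}$.

Now (4) and (12) yield $\log R(Q)\le48\eta D+3\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. □

Part (a) settles when classical tilting is asymptotically optimal for convex Gaussian events, however the dimension varies. Along a sequence with $p\to0$, some one-stage mixture has $\log R(Q)=o(\log(1/p))$ if and only if
$$|m|^2\sim2\log(1/p).$$
In that case the single tilt to $m$ already has this property.

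**Example 1** Let $A=[a,\infty)^d$ with $a\ge0$. This is Example 1 of Bai, Dieker, and Lam (2023), with $a=x\sqrt\gamma$. The quantity $D$ is additive over coordinates, and Mills' ratio shows that it has order $d\log(2+a)$.

By Theorem 2(a), every one-stage mixture has relative second moment at least $(2+a)^{cd}$. So the curse found in that example cannot be repaired by a better choice of tilts or weights. On the other hand, Theorem 2(b) with $z=(a+1,\dots,a+1)$ and $\rho=1$ gives
$$c\,d\log(2+a)\le K^*(A)\le C\,d\log(2+a)\log\big(d(2+a)\big).$$

### 3.3 When the Dimension Forces More Stages

We now show that both terms in $\lambda(\lambda+\log d)$ are necessary. The idea is to make the zero-variance drift fluctuate on many time scales.

**Lemma 5** Let $A$ be convex. Suppose $\mathcal I_A'(1-\tau)\ge a/\tau^2$ for all $\tau\in[e^{-s}\tau_0,\tau_0]$, where $\tau_0\le1$. Then
$$\log R_K(A)\ge\frac{as}6\min\{1,s/K\}.$$

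*Proof.* The $j$th integral in Lemma 3 equals $\int_{t_j}^{t_{j+1}}(t_{j+1}-t)\mathcal I_A'(t)\,\mathrm dt$. Suppose that, in the variable $\tau=1-t$, this stage meets the given range in $[\tau',e^{x_j}\tau']$. The integral is then at least
$$a\int_{\tau'}^{e^{x_j}\tau'}\frac{\tau-\tau'}{\tau^2}\,\mathrm d\tau=a\,\omega(x_j),\qquad\omega(x)=x-1+e^{-x}.$$
We have $\sum_jx_j=s$. The function $\omega$ is convex and satisfies $\omega(x)\ge\min\{x,x^2\}/3$. Jensen's inequality finishes the proof. □

The next lemma supplies a polyhedron that acts at one prescribed scale and needs only polynomial dimension.

**Lemma 6** There are absolute constants $\alpha_0,r_0,c_1>0$ with the following property. Let $r\ge r_0$ and $2\bar\Phi(r)\le\alpha\le\alpha_0$. Then there is a polyhedron $A$ in dimension $\lceil5r^6\rceil$, with at most $e^{r^2}$ facets and probability at least $1-\alpha$, such that
$$\mathcal I_A'(1-\tau_1)\ge c\,\alpha/\tau_1^2,\qquad\tau_1=c_1/r^2.$$

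*Proof.* Put $n=\lfloor\alpha/\bar\Phi(r)\rfloor\le e^{r^2}$. Choose unit vectors $w_1,\dots,w_n$ with $|\langle w_i,w_j\rangle|\le r^{-2}$ for $i\ne j$. Random sign vectors in the stated dimension have this property with positive probability, by Hoeffding's inequality. Let
$$A=\{x:\langle w_i,x\rangle\le r\text{ for all }i\}.$$

For standard normal variables $\xi,\xi'$ with correlation $\varrho$, write $q(\varrho)=P(\xi>r,\xi'>r)$. Plackett's identity states that
$$q'(\varrho)=\frac{e^{-r^2/(1+\varrho)}}{2\pi\sqrt{1-\varrho^2}}.$$
Integrating from $0$ and from $1$, and using Mills' ratio, gives
$$q(\varrho)\le C\bar\Phi(r)^2\quad(|\varrho|\le r^{-2}),\qquad\bar\Phi(r)-q(1-\tau)\le Cr\sqrt\tau\,\bar\Phi(r).$$
Also $q(1-\tau)\le P(\xi+\xi'>2r)\le e^{-r^2\tau/4}\bar\Phi(r)$. For small $\alpha_0$, Bonferroni's inequalities give $\alpha/3\le1-p\le\alpha$.

Let $k_t=P(X\in A\mid B_t)$ and $t=1-\tau$. Then $E(1-k_t)^2$ is the probability that two standard Gaussian vectors with correlation $t$ both lie outside $A$. Union bounds and the preceding estimates give
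$$\frac\alpha3-C\alpha r\sqrt\tau-\alpha^2\le\mathrm{Var}(k_t)\le\alpha e^{-r^2\tau/4}+C\alpha^2.$$

Put $\mathcal H(t)=E_\nu\log(k_t/p)=\frac12\int_0^t\mathcal I_A$. Since $(x\log x)''\ge1$ on $(0,1]$, and since $\log x\le x-1$, we have
$$\tfrac12\mathrm{Var}(k_t)\le\mathcal H(t)\le\mathrm{Var}(k_t)/p^2.$$
Let $\tau_2=24/r^2$. For small enough $\alpha_0$ and $c_1$,
$$\mathcal H(1-\tau_1)\ge\alpha/10,\qquad\mathcal H(1-\tau_2)\le\alpha/100.$$
Because $\mathcal I_A$ is nondecreasing,
$$\mathcal I_A(1-\tau_1)\ge0.18\,\alpha/\tau_2,\qquad\mathcal I_A(1-2\tau_2)\le0.02\,\alpha/\tau_2.$$
Convexity of $\mathcal I_A$ now gives $\mathcal I_A'(1-\tau_1)\ge0.08\,\alpha/\tau_2^2$. □

**Theorem 3** For every $d\ge1$ and $\lambda\ge1$, there is a convex polyhedron $A\subset\mathbb R^d$ with $p\ge e^{-\lambda}$ such that
$$\log R_K(A)\ge c\,\lambda\min\Big\{1,\frac{\lambda+\log d}K\Big\}\qquad\text{for all }K\ge1.$$
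It has at most $\exp(2d^{1/5})$ facets.

*Proof.* First take a slab $\{|x_1|\le w\}$ of probability $e^{-\lambda}$. Then $2w^2\le4e^{-2\lambda}$. The conditional variance of the first coordinate is at most $w^2$, so (5) gives
$$\mathcal I_A'(1-\tau)\ge\frac1{4\tau^2}\qquad\text{for }\tau\in[2w^2,1].$$
This range has logarithmic length at least $\lambda/2$. Lemma 5 yields $\log R_K\ge c\lambda\min\{1,\lambda/K\}$.

Put $k=\lfloor(\log d)/20\rfloor$. The slab proves the theorem when $d$ is below any fixed absolute constant, and also when $\lambda>2\alpha_0k$.

In the remaining case, set
$$\alpha=\frac\lambda{2k},\qquad r_j=e^jd^{1/20}\le d^{1/10},\quad j=1,\dots,k.$$
For large $d$, Lemma 6 applies to each $r_j$, and the dimensions of the resulting polyhedra sum to at most $d$. Let $A$ be their Cartesian product, with any unused coordinates left free. Then $p\ge(1-\alpha)^k\ge e^{-\lambda}$, and $A$ has at most $k\exp(d^{1/5})$ facets.

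The function $\mathcal I_A$ is the sum of the corresponding functions of the factors, and each of these has a nondecreasing derivative. The $j$th factor therefore gives
$$\mathcal I_A'(1-\tau)\ge c\,\alpha/\tau^2\qquad\text{for }\tau\in[c_1e^{-2}r_j^{-2},\,c_1r_j^{-2}].$$
These intervals join into a range of logarithmic length $2k$. Lemma 5 gives $\log R_K\ge c\lambda\min\{1,k/K\}$. In the present case $k\ge c(\lambda+\log d)$, which completes the proof. □

**Corollary 2** Let $\lambda$ exceed a sufficiently large absolute constant. Among events with $p\ge e^{-\lambda}$, the supremum of $K^*(A)$ has the following order, up to absolute constants.

| Class of events | Number of stages |
|---|---|
| Convex sets in $\mathbb R^d$ | $\lambda(\lambda+\log d)$ |
| Intersections of at most $n\ge3$ halfspaces, any dimension | $\lambda(\lambda+\log\log n)$ |
| Borel sets with boundary size at most $s\ge4$, any dimension | $\lambda(\lambda+\log s)$ |

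*Proof.* The upper bounds follow from Corollary 1 and Section 2.2. The first lower bound is Theorem 3. For the second, apply that theorem with $d=\lfloor(\frac12\log n)^5\rfloor$, or use the slab if this is zero. For the third, take $d=\lfloor(s/4)^4\rfloor$ and use $S\le4d^{1/4}$. □

Theorems 2 and 3 also determine the rate at which additional stages help. For $1\le K\le\lambda(\lambda+\log d)$, the worst value of $\log R_K$ over convex events in $\mathbb R^d$ with $p\ge e^{-\lambda}$ has order
$$\lambda\min\Big\{1,\frac{\lambda+\log d}K\Big\}.$$

## 4 CONCLUSION AND DISCUSSION

For convex Gaussian events, the inefficiency of a single exponential tilt is measured by $D$, and mixing tilts cannot remove it. Revising the tilt does remove it, and the same holds for every event of finite boundary size. The number of revisions needed is polynomial in $\log(1/p)$ and logarithmic in the boundary size. For convex events this leaves a factor of $\log d$, which is unavoidable in the worst case.

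The results have two main limitations. First, evaluating the tilts may be expensive, especially for nonconvex events, so our upper bounds are not running-time guarantees. Second, the lower bounds concern deterministic stage times shared by all coordinates, with proposals that mix mean shifts. They do not cover random stage lengths, separate grids for different coordinates, or changes of covariance. It would be useful to know how much these extra freedoms can save, and for which network architectures the tilts can be computed efficiently.
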